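# Endogenous probabilities and the limits of price taking in investment equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *risky design equilibrium* of Ralph and Smeers, investors with coherent risk measures hedge in a complete risk market. They behave as if risk neutral under a probability density that their investments determine but that each takes as given. We show that this price-taking hypothesis cannot in general be removed, even in the limit of many investors. We replicate $n$ times an economy with linear risky returns, smooth strongly convex investment costs, and a risk market that always clears, and we let investors anticipate the price of risk. Suppose the risk measures are polyhedral, the equilibrium investments are interior, and the worst-case valuations of the technologies form an edge with the equilibrium valuation in its relative interior. Then for large $n$ *every* mixed equilibrium loses a fixed fraction of welfare. For some $\gamma>0$ the bound persists when investors may use any design within $\gamma/n$ of optimal, and it fails for every tolerance of larger order. Moreover, whenever the system risk set has more than one element, there are two technologies with quadratic costs for which everybody invests in the risky design equilibrium while, for every $n$, nobody invests in the unique mixed equilibrium.

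**Key words.** risky design game, endogenous probability, coherent risk measure, closed-loop equilibrium, competitive limit, concentration function

**AMS subject classifications.** 91A10, 91B30, 91B50, 60E15

## 1. Introduction

We consider $N$ agents who build risky assets and hedge them. Agent $i$ chooses a design $x_i$, incurs an uncertain cost $\Xi_i(x_i)$ in an outcome space $\mathcal Z$, and evaluates it by a coherent risk measure (CRM) $r_i(Z)=\max_{\Pi\in\mathcal D_i}\mathbb E_\Pi[Z]$. In a risky design equilibrium of Ralph and Smeers [21], the agent is quoted a price of risk $P^r$ and solves
$$\min_{x_i,\,W_i}\ P^r[W_i]+r_i\big(\Xi_i(x_i)-W_i\big),\tag{1}$$
and $P^r$ is such that the trades $W_i\in\mathcal Z$ sum to zero. Their main theorem converts this system into the *risky design game*. There agent $i$ minimizes $\mathbb E_\Pi[\Xi_i(x_i)]$, while a *system risk agent* solves
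$$\max_\Pi\ \mathbb E_\Pi\Big[\sum_{i=1}^N\Xi_i(x_i)\Big]\quad\text{subject to}\quad\Pi\in\mathcal D_0:=\bigcap_i\mathcal D_i .\tag{2}$$

All $N+1$ players move at once. Thus the designs determine $\Pi$, yet no designer takes this into account. We ask whether the theorem survives, at least approximately when agents are numerous, if the system risk agent moves last. This is the relevant timing when plants are built before their output is hedged.

**Definition 1.** A *price rule* selects a solution $\Pi(x)$ of (2) for each design profile $x$, in such a way that the costs $\mathbb E_{\Pi(x)}[\Xi_i(x_i)]$ are Borel functions of $x$. The $N$-player game with these costs is the *closed-loop design game*. An *$\varepsilon$-equilibrium* is a list of independent random designs such that, almost surely, each agent's realized design is within $\varepsilon$ of optimal in expected cost against the others. A *closed-loop equilibrium* is a $0$-equilibrium, that is, a mixed Nash equilibrium.

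Our main finding is that a risky design equilibrium can be unique and efficient and still be far from *all* closed-loop equilibria, however many agents there are. We take $J$ technologies with linear risky returns and smooth, strongly convex investment costs, and $n$ agents per technology. Agents interact only through the price of risk. Under the assumptions of section 3.1 we prove the following.

- Suppose the risk measures are polyhedral and the equilibrium designs are positive. If the system risk agent has only one optimal valuation of the technologies, these designs form a closed-loop equilibrium for large $n$. If its optimal valuations form an edge, with the equilibrium valuation strictly inside, then for some $\gamma>0$ and all large $n$ every $(\gamma/n)$-equilibrium loses at least a fraction $\gamma$ of welfare (Theorem 3).
- The order $1/n$ is sharp. If $n\varepsilon_n\to\infty$, some $\varepsilon_n$-equilibria converge to the risky design equilibrium (Theorem 4).
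- The loss can be total. Unless $\mathcal D_0$ is a single density, in which case nothing is endogenous, there are two technologies in which every agent would invest as a price taker but zero investment is the only closed-loop equilibrium, for every $n$ (Theorem 5 and Corollary 1). This needs no polyhedrality.

The difficulty lies in mixed strategies. When aggregate exposure sits at a kink of the system risk measure, any one agent can move $\Pi$ by shading its design, which rules out the obvious pure profile. One might expect many agents, each randomizing slightly, to smooth the kink and restore price taking. But an agent who randomizes must be indifferent, and so must find the kink more likely after a small design than after a large one. A single event cannot carry that much information about many independent variables. Theorem 2 makes this precise, with constants that do not depend on $N$.

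Section 2 develops that inequality. Section 3 proves the lower bound and its sharpness, and section 4 constructs the economies without investment.

### 1.1. Motivation and related literature

Complete risk markets are the standard efficiency benchmark for risk averse equilibrium models in electricity [14, 20, 21]. Work on departures from the benchmark has largely concerned missing securities [7, 11]. Our market is complete, and agents trade in it competitively, which also distinguishes the model from the risk-sharing games of [2]. Open-loop and closed-loop investment are compared in [18, 24], where the second stage is a spot market.

The closest earlier work is Mandler's. He showed that investment can drive an economy systematically to the exceptional supplies at which later prices are indeterminate, so that small changes in supply have large price effects. This occurs with linear activities [15] and with maxmin preferences [16], which are closely related to CRMs. The role of the kink is therefore his idea. What we add is an analysis of all mixed equilibria of the resulting game, uniformly in the number of players.

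The closed-loop game is of Cournot–Walras type [6]. Under regularity hypotheses, competitive equilibria are limits of mixed Cournot equilibria [17, 19]. Without such hypotheses *some* Cournot equilibria may have noncompetitive limits, through critical points of the price correspondence [22] (see also [1]) or through complementarities [9, 13]. Quantity competition among owners of complementary inputs is studied in [3]. We claim no novelty for undercutting in pure strategies or for the existence of a zero-investment equilibrium. To our knowledge, the exclusion of every nearly efficient mixed equilibrium, the tolerance threshold, and the uniqueness statement of Theorem 5 are new. The idea behind Theorem 4, that aggregate noise makes small players negligible, is classical [5].

### 1.2. Notation

As in [21], $\mathcal Z$ is $\mathbb R^K$ or an $L_p$ space over a finite measure with $1\le p<\infty$. The sure unit outcome is $\mathbb 1$, and $\mathbb E_\Pi$ is expectation over scenarios. The symbols $\mathbf P$, $\mathbf E$, and $\operatorname{Var}$ refer to the agents' randomization. A prime on a random variable denotes an independent copy. The letter $C$ denotes constants that may change from line to line.

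We use the even convex function
$$\psi(w):=\frac{w^2}{1+|w|}\le w^2 .$$
Since $\psi(\lambda w)\le\lambda^2\psi(w)$ for $\lambda\ge1$, convexity gives $\psi(w_1+\dots+w_k)\le k\sum_l\psi(w_l)$.

## 2. A toolbox for sums of independent designs

In this section $y_1,\dots,y_N$ are independent, bounded, nonnegative random variables, $s_i\in\{+1,-1\}$ are signs, and
$$S:=\sum_is_iy_i,\qquad \Theta(t):=\Big(t^2+\sum_i\mathbf E\min\{|y_i-y_i'|,t\}^2\Big)^{1/2}\quad(t>0).$$
All constants $C$ in this section are absolute.

### 2.1. Concentration and influence

We start with Esseen's form of the Kolmogorov–Rogozin inequality.

**Theorem 1** (see [4] and [12, Chapter III]). *For all $t>0$ and $z\in\mathbb R$, $\ \mathbf P(|S-z|\le t)\le Ct/\Theta(t)$.*

The usual statement omits the term $t^2$ from $\Theta$. Including it only changes $C$, because probabilities are at most one.

The next two lemmas bound the influence of the individual summands, from above for a thin slab and from below for a half line.

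**Lemma 1.** *Let $R$ be a random variable with $0\le R\le t^{-1}1\{|S|\le t\}$ and $\mathbf ER\le3$. Then*
$$\sum_i\mathbf E\,\psi\big(\mathbf E[R\mid y_i]-\mathbf ER\big)\le C\,(\mathbf ER)\log\big(2+1/\Theta(t)\big).$$

**Lemma 2.** *For each $q_0\in(0,1/2]$ there is $\gamma(q_0)>0$, depending only on $q_0$, such that $q_0\le\mathbf P(S<0)\le1-q_0$ implies*
$$\sum_i\operatorname{Var}\mathbf P(S<0\mid y_i)\ge\gamma(q_0).$$

Lemma 1 combines Theorem 1 with the entropy argument used for Chang's inequality in [10]. Lemma 2 is an analogue, for arbitrary independent summands, of the Gotsman–Linial bound for Boolean threshold functions [8]. Both are proved in the appendix.

### 2.2. Two-sided systems

We now describe a market in which the short side receives a unit price and the long side receives nothing.

**Definition 2.** A *two-sided system* consists of $(y_i,s_i)$ as above, with both signs present, and a random variable $Q$ such that $1\{S<0\}\le Q\le1\{S\le0\}$. Let $Q_i=Q$ if $s_i=+1$ and $Q_i=1-Q$ otherwise, and put
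$$g_i:=\mathbf E[Q_i\mid y_i],\qquad p_i(y):=\mathbf P(s_iS-y_i+y\le0).$$
For $L\ge1$ and $\eta\ge0$, the system is *$(L,\eta)$-regular* if for each $i$ there is a $C^2$ function $h_i$ on an interval $Y_i$ such that

1. $[y_i-1/L,\,y_i+1/L]\subset Y_i$ almost surely;
2. $p_i\le h_i$ and $|h_i''|\le L$ on $Y_i$;
3. $g_i\ge h_i(y_i)-\eta$ almost surely.

In that case we write $f_i:=-h_i'(y_i)$.

In our applications $p_i$ is the price schedule that agent $i$ faces, $h_i$ is an isoprofit curve, and $f_i$ is its price impact. The function $p_i$ is nonincreasing, and for real $t$,
$$p_i(y_i+t)=\mathbf P(s_iS\le-t\mid y_i),\qquad g_i\le p_i(y_i),\qquad p_i(t)\ge\mathbf P(s_iS\le-t).\tag{3}$$

For $t>0$ define
$$A:=\frac{Q-1\{S\le-t\}}t,\qquad B:=\frac{1-Q-1\{S\ge t\}}t,$$
and let $A_i:=\mathbf E[A\mid y_i]$ and $B_i:=\mathbf E[B\mid y_i]$. Both $A$ and $B$ lie between $0$ and $t^{-1}1\{|S|\le t\}$.

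**Lemma 3.** *In an $(L,\eta)$-regular system, let $0<t\le1/L$ and $t^2\ge\eta$. Then almost surely*
$$\begin{aligned}B_i-2Lt\le f_i\le A_i+2Lt&\quad\text{if }s_i=+1,\\ A_i-2Lt\le f_i\le B_i+2Lt&\quad\text{if }s_i=-1.\end{aligned}\tag{4}$$
*Consequently $|\mathbf EA-\mathbf EB|\le4Lt$.*

*Proof.* Let $s_i=+1$. By (3), regularity, and Taylor's theorem,
$$\begin{aligned}tA_i&=g_i-p_i(y_i+t)\ge h_i(y_i)-\eta-h_i(y_i+t)\ge tf_i-Lt^2/2-\eta,\\ tB_i&\le p_i(y_i-t)-g_i\le h_i(y_i-t)-h_i(y_i)+\eta\le tf_i+Lt^2/2+\eta .\end{aligned}$$
This gives the first line of (4). Reversing all signs and replacing $Q$ by $1-Q$ exchanges $A$ and $B$ and gives the second. For the last claim, take expectations for one agent of each sign. $\square$

**Theorem 2.** *In an $(L,\eta)$-regular system, suppose $m\in[0,1]$ and $\mathbf Ef_i\le m$ for at least one $i$ of each sign. If $0<\theta\le1/L$ and $\theta^2\ge(N+1)\eta$, then*
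$$\sum_i\mathbf E\,\psi(f_i-\mathbf Ef_i)\le C\Big[L^2\theta^2+(m+L\theta)\log(2+1/\theta)\Big].$$

*Proof.* The function $\Theta$ is continuous and $t\le\Theta(t)\le t\sqrt{N+1}$. Choose $t$ with $\Theta(t)=\theta$. Then $t\le\theta\le1/L$ and $t^2\ge\eta$, so Lemma 3 applies. In particular $\mathbf EA$ and $\mathbf EB$ are at most $m+2L\theta\le3$.

Put $d_i:=|A_i-\mathbf EA|+|B_i-\mathbf EB|$. Lemma 3 gives $|f_i-\mathbf EA|\le d_i+6Lt$. Let $f_i'$ and $d_i'$ be the same functions evaluated at $y_i'$. Since also $|f_i-f_i'|\le L|y_i-y_i'|$, we have
$$|f_i-f_i'|\le d_i+d_i'+12L\min\{|y_i-y_i'|,t\}.$$
By Jensen's inequality $\mathbf E\psi(f_i-\mathbf Ef_i)\le\mathbf E\psi(f_i-f_i')$. Therefore
$$\sum_i\mathbf E\psi(f_i-\mathbf Ef_i)\le10\sum_i\mathbf E\psi(A_i-\mathbf EA)+10\sum_i\mathbf E\psi(B_i-\mathbf EB)+720L^2\theta^2 .$$
Apply Lemma 1 to $R=A$ and to $R=B$. $\square$

The slab width $t$ may be as small as $\theta/\sqrt{N+1}$. It is Theorem 1, through Lemma 1, that keeps a factor $\log N$ out of the bound.

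## 3. Risky design games and closed-loop design games

### 3.1. Replica economies and modeling assumptions

There are $J$ technologies with $n$ agents each, so $N=nJ$. We write $j=j(i)$ for the technology of agent $i$.

**Risk assumptions.**

1. Each agent uses a real valued CRM that depends only on its technology, and $\mathcal D_0\neq\emptyset$.
2. The risk market is complete and competitive and has an equilibrium for every list of endowments. Finitely generated risk sets suffice for this [21, Corollary 1].

**Design assumptions.**

1. Agent $i$ chooses $x_i\in[0,\bar x_j]$, where $\bar x_j>0$, and has cost $\Xi_i(x_i)=I_j(x_i)\mathbb 1-x_iT_j$. Here $T_j\in\mathcal Z$ is the operating profit per unit.
2. The investment cost $I_j$ is $C^2$ on $[0,\bar x_j]$, with $I_j(0)=0$ and $I_j''\ge2b$ for some $b>0$.
3. The upper bounds are slack: $I_j'(\bar x_j)>\max_{\Pi\in\mathcal D_0}\mathbb E_\Pi[T_j]$.

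Once the designs are fixed, the market clearing prices of risk are exactly the solutions $\Pi$ of (2) [21, Theorems 2 and 4]. Since $\Pi\in\mathcal D_i$, minimizing (1) over $W_i$ gives $\mathbb E_\Pi[\Xi_i(x_i)]$. So the costs in Definition 1 are the agents' risk-adjusted costs after hedging.

A density matters only through the values it assigns to the technologies. Define the compact convex *valuation set* and its lower support function,
$$\mathcal V:=\big\{(\mathbb E_\Pi[T_j])_{j=1}^J:\Pi\in\mathcal D_0\big\},\qquad v(X):=\min_{\pi\in\mathcal V}\pi^\top X .$$
Let $X_j$ be total investment in technology $j$. A price rule amounts to a Borel choice of a minimizer $\pi(x)$ in the definition of $v(X)$, and agent $i$ earns $x_i\pi_j(x)-I_j(x_i)$. *Welfare* is the sum of these profits,
$$\Phi(x):=v(X)-\sum_iI_{j(i)}(x_i).$$

By [21, Theorem 8], risky design equilibria correspond to solutions of the risky design game. In such a solution all agents of technology $j$ choose the same $x_j^*$, and $(x^*,\pi^*)$ is a saddle point of $\pi^\top\xi-\sum_jI_j(\xi_j)$. Hence $x^*\in\mathbb R^J$ is the unique maximizer of $v(\xi)-\sum_jI_j(\xi_j)$, and it does not depend on $n$. Let $\Phi^*$ be the welfare of this solution. From $v(X)\le\pi^{*\top}X$ and strong convexity,
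$$\Phi(x)\le\Phi^*-b\sum_i\big(x_i-x^*_{j(i)}\big)^2 .\tag{5}$$
If $x^*>0$ componentwise, then $\pi_j^*=I_j'(x_j^*)$ and $\Phi^*/N$ is a positive constant. In the rest of this section, constants may depend on the economy but not on $n$, the price rule, or the equilibrium.

*Remark 1.* The payoff vectors allowed by (2) form a bounded, upper hemicontinuous correspondence of $x$ with nonempty compact convex values. By the theorem of Simon and Zame [23], some price rule therefore has a closed-loop equilibrium. Our results hold for all price rules.

### 3.2. Reduction along an edge

Let $F=[\pi^0,\pi^1]$ be an edge of $\mathcal V$, that is, a one-dimensional face, possibly $\mathcal V$ itself. Suppose $e:=\pi^1-\pi^0$ has entries of both signs. For each agent whose technology has $e_j\ne0$, put
$$s_i:=\operatorname{sign}e_j,\qquad y_i:=|e_j|x_i,\qquad\bar y_i:=|e_j|\bar x_j,\qquad c_i(y_i):=I_j(x_i)-x_i\min\{\pi_j^0,\pi_j^1\}.$$
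Then $S=e^\top X$. When $\pi(x)\in F$, define $Q$ by $\pi(x)=\pi^0+Qe$. Optimality of $\pi(x)$ gives $1\{S<0\}\le Q\le1\{S\le0\}$, and the profit of agent $i$ equals $y_iQ_i-c_i(y_i)$. When $\pi(x)\notin F$, set $Q:=1\{S<0\}$. Any independent random designs thus define a two-sided system on the agents with $e_j\neq0$.

**Lemma 4.** *Consider an $\varepsilon_0$-equilibrium. Suppose that whenever one agent's design is fixed at an arbitrary value, $\pi(x)\notin F$ has probability at most $\alpha$. Then there are numbers $u_i\in[0,C]$ such that, with $\varepsilon=\varepsilon_0+C\alpha$,*
$$y\,p_i(y)-c_i(y)\le u_i\quad\text{for }0\le y\le\bar y_i,\tag{6}$$
$$y_ig_i-c_i(y_i)\ge u_i-\varepsilon\quad\text{almost surely.}\tag{7}$$

*Proof.* For each fixed design of agent $i$, the expectation of $y_iQ_i-c_i(y_i)$ differs from the true expected profit by at most $C\alpha$. Let $u_i$ be the supremum of this expectation over the agent's designs. Then (7) holds. Since $Q_i\ge1\{s_iS<0\}$, we have
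$$w\,\mathbf P(s_iS-y_i+w<0)-c_i(w)\le u_i$$
for every feasible $w$. Letting $w\uparrow y$ gives (6) for $y>0$, and $w=0$ gives it for $y=0$. $\square$

For $y>0$ define
$$h_i(y):=\frac{u_i+c_i(y)}y,\qquad\phi_i(y):=-h_i'(y).$$
By (3), (6), and (7),
$$p_i\le h_i,\qquad h_i(y_i)-\varepsilon/y_i\le g_i\le h_i(y_i)\quad\text{when }y_i>0.\tag{8}$$
Differentiation gives
$$y\phi_i=h_i-c_i',\qquad(y^2\phi_i)'=-yc_i''<0,\qquad\phi_i'=-\frac{2\phi_i+c_i''}y.\tag{9}$$

### 3.3. A lower bound for all mixed equilibria

**Theorem 3.** *Let the risk and design assumptions hold. Suppose $\mathcal V$ is a polytope and $x^*>0$, and let $F$ be the face of $\mathcal V$ on which $\pi^\top x^*$ is minimal.*

1. *If $F=\{\pi^*\}$, then for all large $n$ and every price rule the designs $x_i=x^*_{j(i)}$ form a closed-loop equilibrium.*
2. *If $F$ is an edge and $\pi^*$ lies in its relative interior, there are $\gamma>0$ and $n_0$ such that for all $n\ge n_0$ and every price rule, every $(\gamma/n)$-equilibrium satisfies*
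$$\frac1N\sum_i\mathbf E\big(x_i-x^*_{j(i)}\big)^2\ge\gamma\qquad\text{and}\qquad\mathbf E\,\Phi(x)\le(1-\gamma)\Phi^*.$$

With two technologies, or with two scenarios, $F$ has dimension at most one. The two parts then cover everything except the borderline case in which $\pi^*$ is an endpoint of an edge $F$.

*Example.* Take two equally likely scenarios, and let all agents use the conditional value at risk whose risk set is given by $\Pi_1,\Pi_2\le2/3$. Let $T_1=(3,0)$, $T_2=(0,3)$, and $I_j(x)=x^2/2$ on $[0,3]$. Then $\mathcal V$ is the segment from $(1,2)$ to $(2,1)$, and $x^*=\pi^*=(3/2,3/2)$. Part 2 applies, and it continues to apply after small perturbations of the data. Investment here is profitable even at the worst valuation, so the loss is not a failure to coordinate on entry.

*Proof of Theorem 3.* Every vertex of $\mathcal V$ outside $F$ is strictly suboptimal at $x^*$. Hence $\pi(x)\in F$ whenever $X/n$ lies in a fixed neighborhood of $x^*$. One agent moves $X/n$ by at most $C/n$, which proves part 1.

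For part 2 it suffices, by (5), to prove the first inequality and then decrease $\gamma$. If that inequality fails for every $\gamma$ and $n_0$, then along a sequence $n\to\infty$ there are price rules and $\varepsilon_0$-equilibria with
$$n\varepsilon_0\to0,\qquad\frac1N\sum_i\mathbf E\big(x_i-x^*_{j(i)}\big)^2\to0.\tag{10}$$
All statements below are for large $n$ in this sequence.

*Step 1: reduction.* Since $e^\top x^*=0$ and $x^*>0$, the direction $e$ of $F$ has entries of both signs. By (10), $\mathbf EX/n\to x^*$. Hoeffding's inequality then shows that Lemma 4 applies with $\alpha$ exponentially small in $n$. So (6) and (7) hold with some $\varepsilon>0$ such that $n\varepsilon\to0$.

From now on $i$ ranges over the two-sided system. Write $\pi^*=\pi^0+q^*e$, where $0<q^*<1$. Let $q_i^*$ be $q^*$ if $s_i=+1$ and $1-q^*$ otherwise, and let $y_i^*:=|e_j|x_j^*$. The functions $c_i$ come from a fixed finite list. They are strongly convex and satisfy
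$$c_i(0)=0,\qquad c_i'(0)<c_i'(y_i^*)=q_i^*,\qquad c_i'(\bar y_i)>1 .$$

*Step 2: two typical agents.* Apply (6) at $y=y_i-\sqrt\varepsilon$, use $p_i(y)\ge g_i$, and compare with (7). This gives
$$c_i'(y_i)\le g_i+C\sqrt\varepsilon\quad\text{almost surely on }\{y_i\ge\sqrt\varepsilon\}.\tag{11}$$
Since $g_i\le1$, every $y_i$ stays a fixed distance below $\bar y_i$. Also, (7) gives
$$Cy_i\ge u_i-\varepsilon\quad\text{almost surely.}\tag{12}$$

Fix one technology of each sign. By (10) we can choose agents $k$ and $l$ from them, with $s_k=+1$ and $s_l=-1$, such that $y_k\to y_k^*$ and $y_l\to y_l^*$ in mean square. By (11), $\liminf\mathbf Eg_k\ge q^*$ and $\liminf\mathbf Eg_l\ge1-q^*$. As $\mathbf Eg_k+\mathbf Eg_l=1$, it follows that $\mathbf Eg_i\to q_i^*$ for $i=k,l$. For these two agents, (3) and (6) give
$$u_i\ge\mathbf E[y_ig_i-c_i(y_i)]\to y_i^*q_i^*-c_i(y_i^*)>0 .$$
By (12), $y_k$ and $y_l$ are bounded away from zero.

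*Step 3: all designs are bounded away from zero.* For $i=k,l$ and all $t>0$ below a fixed constant, (3) and (8) give
$$\mathbf P(s_iS\le t)=\mathbf Ep_i(y_i-t)\le\mathbf Eh_i(y_i-t)\le q_i^*+Ct+o(1).$$
Taking complements,
$$\mathbf P(S<-t)\ge q^*-Ct-o(1),\qquad\mathbf P(S>t)\ge1-q^*-Ct-o(1).\tag{13}$$
For an arbitrary agent $i$, (3), (6), and (13) now yield
$$u_i\ge t\big(q_i^*-Ct-o(1)\big)-c_i(t).$$
Since $c_i'(0)<q_i^*$, a small fixed $t$ makes the right side exceed a positive constant, uniformly in $i$. By (12) and Step 2, there is a constant $\gamma_1>0$ with
$$2\gamma_1\le y_i\le\bar y_i-\gamma_1\quad\text{almost surely, for all }i.$$

*Step 4: the price impacts are nearly deterministic.* By (8), the system is $(L,\varepsilon/\gamma_1)$-regular on the intervals $Y_i=[\gamma_1,\bar y_i]$, for a constant $L$. The variables $f_i=\phi_i(y_i)$ are uniformly bounded. For $i=k,l$, (8), (9), and Step 2 give
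$$\mathbf Ef_i=\mathbf E\,\frac{g_i-c_i'(y_i)}{y_i}+o(1)=\frac{\mathbf Eg_i-q_i^*}{y_i^*}+o(1)\to0 .$$
Because $n\varepsilon\to0$, Theorem 2 applies for each fixed $\theta\in(0,1/L]$, with $m\to0$. Let $n\to\infty$ and then $\theta\downarrow0$. Since $\psi(w)$ is comparable to $w^2$ on bounded sets,
$$\sum_i\operatorname{Var}f_i\to0.\tag{14}$$

*Step 5: contradiction.* Let $\hat y_i$ be the essential supremum of $y_i$. By (8), (9), and (11), $f_i\ge-C\sqrt\varepsilon$. Since $y^2\phi_i$ decreases, $\phi_i\ge-C\sqrt\varepsilon$ throughout $[\gamma_1,\hat y_i]$. The last identity in (9) then gives $\phi_i'\le-1/C$ on that interval. Hence $\operatorname{Var}y_i\le C\operatorname{Var}f_i$, and (14) yields $\operatorname{Var}S\to0$. This contradicts (13) for a small fixed $t$. $\square$

### 3.4. The tolerance $1/n$ is sharp

**Theorem 4.** *Let the risk and design assumptions hold, with $x^*>0$, and suppose $n\varepsilon_n\to\infty$. For all large $n$ there are random designs that form an $\varepsilon_n$-equilibrium under every price rule and satisfy $\max_i|x_i-x^*_{j(i)}|\to0$, uniformly over realizations. In particular $\mathbf E\Phi(x)/\Phi^*\to1$.*

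*Proof.* Replacing $\varepsilon_n$ by $\min\{\varepsilon_n,n^{-1/2}\}$, we may assume $\varepsilon_n\to0$. Let $\Lambda$ bound all the $I_j''$ and put $\rho:=\sqrt{\varepsilon_n/\Lambda}$, so that $\rho\to0$ and $\rho\sqrt n\to\infty$. Given $\xi\in\prod_j[\rho,\bar x_j-\rho]$, let each agent of technology $j$ draw its design uniformly from $[\xi_j-\rho,\xi_j+\rho]$. Let $G_j(w,\xi)$ be the expectation of $\pi_j(x)$ when one such agent chooses $w$ instead.

For $n\ge2$, the vector $X$ has a density even with one design fixed. Moreover $\pi(x)=\nabla v(X)$ wherever $v$ is differentiable, which is almost everywhere. So $G_j$ does not depend on the price rule. It is a translate of the convolution of the bounded function $\partial_jv$ with a product density, and hence is continuous.

Let $\nu_k$ be the density of a sum of $k\ge2$ independent uniform variables on $[-\rho,\rho]$. Its value at $z$ is $(2\rho)^{-1}$ times the probability that a sum of $k-1$ of them is within $\rho$ of $z$. By Theorem 1, $\nu_k\le C/(\rho\sqrt k)$. As $\nu_k$ is unimodal and Lipschitz, $\|\nu_k'\|_1\le C/(\rho\sqrt k)$. Splitting the sum in two gives $\|\nu_k''\|_1\le C/(\rho^2k)$ for $k\ge4$. Thus the first two derivatives of $G_j$ in $w$ tend to zero uniformly.

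For large $n$ the expected profit $wG_j(w,\xi)-I_j(w)$ therefore has second derivative in $[-2\Lambda,-b]$. Its maximizer on $[\rho,\bar x_j-\rho]$ is unique and continuous in $\xi$. Brouwer's theorem gives a fixed point $\xi^n$ of these maximizers.

Let $\bar\pi^n:=\mathbf E\pi(x)\in\mathcal V$ at this fixed point. Then $G_j(\cdot,\xi^n)-\bar\pi_j^n\to0$ uniformly. Also $(\bar\pi^n)^\top\xi^n-v(\xi^n)\to0$, because $\|X/n-\xi^n\|_\infty\le\rho$. So every limit point of $(\xi^n,\bar\pi^n)$ is a saddle point as in section 3.1, and $\xi^n\to x^*$.

Since $0<x_j^*<\bar x_j$, for large $n$ each $\xi_j^n$ is a stationary point of the concave expected profit and maximizes it on all of $[0,\bar x_j]$. A design within $\rho$ of $\xi_j^n$ loses at most $\Lambda\rho^2=\varepsilon_n$. $\square$

## 4. Closed-loop design games without investment

We now show that when the gain from pooling two technologies is small relative to the jump in the price of risk, all of it is lost. The result holds for every $n$, so its proof must exclude equilibria at every scale of investment, however small.

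**Theorem 5.** *For each $\kappa>2$ there is $\delta_0>0$ with the following property. Let the risk and design assumptions hold with $J=2$ and $\mathcal V=\{(q,1-q):0\le q\le1\}$. Suppose that*
$$I_j'(0)\ge1/\kappa,\qquad2b\le I_j''\le2\kappa b,\qquad0<\delta:=1-I_1'(0)-I_2'(0)\le\delta_0 .$$
*Then $x^*>0$. Nevertheless, for every $n\ge1$ and every price rule, the unique closed-loop equilibrium is $x_i=0$ for all $i$.*

Any valuation set that is a segment of negative slope takes this form after changing units and moving linear terms into the $I_j$, as in section 3.2.

*Proof.* The vector $x^*$ maximizes $\min\{\xi_1,\xi_2\}-I_1(\xi_1)-I_2(\xi_2)$, so $x^*>0$ because $\delta>0$. Zero investment is a closed-loop equilibrium, since a lone investor receives the valuation $0$.

Consider any closed-loop equilibrium. Apply Lemma 4 with $F=\mathcal V$, $e=(1,-1)$, and $\alpha=\varepsilon=0$. Here $y_i=x_i$ and $c_i=I_{j(i)}$. Write $a_i:=c_i'(0)$. Extend $c_i$ beyond $\bar y_i$ with constant second derivative. Since $c_i'>1$ there and $p_i\le 1$ is nonincreasing, (6) holds for all $y\ge0$. Constants below depend only on $\kappa$.

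Call agent $i$ *active* if $\mathbf P(y_i>0)>0$. We suppose that some agent is active and derive a positive lower bound on $\delta$.

*Step 1: everybody is active.* By (3), (6), and (7), $y_ig_i-c_i(y_i)=u_i$ almost surely. If $i$ is active, apply (6) to half of a positive realization. Strict convexity gives $u_i>u_i/2$, so $u_i>0$. Conversely, $u_i>0$ implies that almost surely
$$y_i\ge u_i,\qquad g_i=p_i(y_i)=h_i(y_i)>a_i.\tag{15}$$

If $k$ is active, then so is some $l$ of the opposite sign, since otherwise $g_k=0$. For these two agents (15) gives $\mathbf Eg_i=\mathbf P(s_iS\le0)$. The two expectations sum to one, so $\mathbf P(S=0)=0$. It follows that for all $i$,
$$g_i=\mathbf P(s_iS<0\mid y_i),\qquad\beta_i:=\mathbf Eg_i-a_i>0 .$$
The margin $\beta_i$ depends only on the sign $s_i$, and its two values satisfy $\beta_++\beta_-=\delta$. By (3) and (6), $u_i\ge t\,\mathbf P(s_iS\le-t)-c_i(t)>0$ for small $t>0$. So (15) holds for every agent.

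*Step 2: two identities.* Since $yc_i'(y)-c_i(y)=\int_0^ywc_i''(w)\,dw$,
$$b\le u_i/y^2-\phi_i(y)\le\kappa b.\tag{16}$$
With (9), this gives $|h_i''(y)|\le2u_i/y^3+2\kappa b/y$. The system is therefore $(L,0)$-regular on $Y_i=[u_i/2,\infty)$, with
$$L:=\max_i\max\big\{1,\ 2/u_i,\ 16/u_i^2+4\kappa b/u_i\big\}.\tag{17}$$

Let $t\downarrow0$ in Lemma 3. Since $|\mathbf Ef_i-\mathbf EA|\le6Lt$, all the $f_i$ have the same mean $m$, and $\mathbf EA\to m$. The variable $s_i(A_i-f_i)$ is at least $-2Lt$ and its mean tends to zero, so $A_i\to f_i$ in $L_1$. Finally, $\sum_is_i\mathbf E[y_iA_i]=\mathbf E[SA]$ has absolute value at most $t\,\mathbf EA$. Thus
$$\mathbf Ef_i=m\ \text{ for all }i,\qquad\sum_is_i\,\mathbf E[y_if_i]=0.\tag{18}$$

*Step 3: the two margins are comparable.* For $0<t<y_i$ we have $h_i(y_i-t)\ge p_i(y_i-t)\ge h_i(y_i)$, so $f_i\ge0$. By (9), $\phi_i\ge0$ on $(0,\hat y_i]$, where $\hat y_i$ is the essential supremum of $y_i$. Hence almost surely
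$$c_i'(y_i)\le c_i'(\hat y_i)\le h_i(\hat y_i)\le\mathbf Eg_i .$$
In particular $2by_i\le\beta_i$, and the random variables
$$D_\pm:=\sum_{i:\,s_i=\pm1}\big(\mathbf Eg_i-c_i'(y_i)\big)$$
are nonnegative. Since $y_if_i=g_i-c_i'(y_i)$, (18) gives $\mathbf ED_+=\mathbf ED_-\le n\beta_-$. On the event $S<0$, whose probability is at least $1/\kappa$,
$$D_+\ge n\beta_+-2\kappa b\sum_{s_i=+1}y_i\ge n\beta_+-2\kappa b\sum_{s_i=-1}y_i\ge n\beta_+-\kappa n\beta_- .$$
So $\beta_+\le2\kappa\beta_-$. By symmetry,
$$\frac\delta{1+2\kappa}\le\beta_i\le\delta\quad\text{for all }i.\tag{19}$$

*Step 4: applying Theorem 2.* For $\lambda>0$, replace $y_i$, $u_i$, and $c_i(\cdot)$ by $\lambda y_i$, $\lambda u_i$, and $\lambda c_i(\cdot/\lambda)$. This preserves (6), (7), $g_i$, $a_i$, and $\beta_i$, and it divides $b$ and $m$ by $\lambda$. We may therefore assume $m+b=1$.

On $(0,\hat y_i]$ define $\zeta_i:=\sqrt{\phi_i+b}$, and let $z_i:=\zeta_i(y_i)$. Then $\mathbf Ez_i^2=1$. On this interval (16) gives
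$$b\le\zeta_i^2\le u_i/y^2\le\kappa\zeta_i^2.\tag{20}$$
Also $u_i/y\le h_i(y)-a_i\le u_i/y+\kappa by\le2\kappa u_i/y$ there. Hence
$$\sqrt{u_i}\,z_i\le g_i-a_i\le2\kappa^{3/2}\sqrt{u_i}\,z_i .$$
Taking expectations and using (19) and $\mathbf Ez_i\le1$, we obtain
$$\sqrt{u_i}\;\mathbf Ez_i\le\delta,\qquad u_i\ge\delta^2/C.\tag{21}$$

So (17), computed in the new units, gives $L\le C\delta^{-4}$. Apply Theorem 2 with $\theta=1/L$. Since $z_i^2-1=f_i-m$, and $(z-1)^2\le2\psi(z^2-1)$ for $z\ge0$,
$$\sum_i\operatorname{Var}z_i\le2\sum_i\mathbf E\psi(f_i-m)\le C\log(2/\delta).\tag{22}$$

*Step 5: total influence is too small.* On $(0,\hat y_i]$, (9) and (20) give
$$-\zeta_i'=\frac{2\phi_i+c_i''}{2y\zeta_i}\ge\frac{\zeta_i}y,\qquad0\le-h_i'\le\zeta_i^2\le\sqrt{u_i}\,\frac{\zeta_i}y .$$
Thus $g_i$ is a $\sqrt{u_i}$-Lipschitz function of $z_i$, and $\operatorname{Var}g_i\le u_i\operatorname{Var}z_i$.

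If $\mathbf Ez_i\ge1/2$, then $u_i\le4\delta^2$ by (21). Otherwise $\operatorname{Var}z_i\ge3/4$, while $0\le g_i-a_i\le1$ gives $\operatorname{Var}g_i\le\beta_i\le\delta$. In both cases $\operatorname{Var}g_i\le4\delta\operatorname{Var}z_i$.

By Step 1, $1/\kappa\le\mathbf P(S<0)\le1-1/\kappa$. Lemma 2 and (22) now give
$$\gamma(1/\kappa)\le\sum_i\operatorname{Var}g_i\le C\delta\log(2/\delta).$$
This is impossible once $\delta_0$ is small enough in terms of $\kappa$. $\square$

**Corollary 1.** *Fix CRMs for two groups of agents that satisfy the risk assumptions.*

1. *If $\mathcal D_0$ is a singleton, then for all technologies satisfying the design assumptions and all $n$, the designs of the risky design equilibrium form the unique closed-loop equilibrium.*
2. *Otherwise there are two technologies with a common quadratic investment cost such that, for every $n$, each agent invests one unit in the risky design equilibrium and nothing in the unique closed-loop equilibrium, whatever the price rule.*

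*Proof.* In part 1 the price rule is constant. In part 2, some $T\in\mathcal Z$ has nonconstant expectation on $\mathcal D_0$. After scaling $T$ and adding a multiple of $\mathbb 1$, these expectations fill $[0,1]$. Take $T_1=T$, $T_2=\mathbb 1-T$, and
$$I_1(x)=I_2(x)=\frac{1-\delta}2\,x+\frac\delta4\,x^2\quad\text{on }[0,2/\delta].$$
Then $x^*=(1,1)$, and Theorem 5 applies with $\kappa=4$ when $0<\delta\le\min\{1/2,\delta_0\}$. $\square$

*Remark 2.* We have not settled faces of dimension two or more in Theorem 3. The proof of Lemma 3 uses agents on opposite sides of a single kink. The results also depend on the conventions of Definition 1: randomization is independent and is valued by its expectation, the tolerance applies to each design played, and no risk is traded before designs are chosen. We make no claim about correlated strategies, private cost shocks, or earlier trading.

## Appendix A

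**Proof of Lemma 1.** Each number $w_i:=\mathbf E\min\{|y_i-y_i'|,t\}^2$ is at most $t^2$. Assigning them one at a time to the lighter of two groups, we split the indices so that the two sums differ by at most $t^2$. Each group $G$ then has $t^2+\sum_{i\in G}w_i\ge\Theta(t)^2/2$.

Fix a group $G$ and put
$$U:=1+\mathbf E[R\mid(y_i)_{i\in G}],\qquad U_i:=1+\mathbf E[R\mid y_i],\qquad\mu:=1+\mathbf ER\in[1,4].$$
Theorem 1, applied to the sum over the other group, gives $U\le1+C/\Theta(t)$.

The variable $U/\mu$ is a probability density with respect to a product measure, and its marginal densities are the $U_i/\mu$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Therefore
$$\sum_{i\in G}\mathbf E\big[U_i\log(U_i/\mu)\big]\le\mathbf E[U\log U]\le\mathbf E\big[(U-1)(1+\log U)\big]\le(\mathbf ER)\Big(1+\log\big(1+C/\Theta(t)\big)\Big).$$
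On the other hand, Taylor's theorem gives, for $u>0$,
$$u\log(u/\mu)-u+\mu\ge\frac{(u-\mu)^2}{2\max\{u,\mu\}}\ge\frac{\psi(u-\mu)}8 .$$
Put $u=U_i$, take expectations, and sum over both groups. $\square$

**Proof of Lemma 2.** Let $\Sigma$ be the sum to be bounded, and put $\chi:=q_0/4$ and $\lambda:=(q_0\chi/24)^2$. Let $\xi_i$ be $s_iy_i$ minus one of its medians, and define
$$\tau:=\inf\Big\{t\ge0:\sum_i\mathbf P(|\xi_i|>t)\le\lambda\Big\}.$$
If $\tau=0$, then $S$ equals a constant with probability at least $1-\lambda>1-q_0$, contrary to the hypothesis. So $\tau>0$ and
$$\sum_i\mathbf P(|\xi_i|>\tau)\le\lambda\le\sum_i\mathbf P(|\xi_i|\ge\tau).$$

Let $\tilde\xi_i$ be $\xi_i$ clipped to $[-\tau,\tau]$, let $\tilde S:=S+\sum_i(\tilde\xi_i-\xi_i)$, and let $\sigma^2:=\operatorname{Var}\tilde S$. Then $\mathbf P(\tilde S\ne S)\le\lambda$, so $\tilde q:=\mathbf P(\tilde S<0)$ lies in $[q_0/2,1-q_0/2]$.

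*Case 1: $\sigma\ge\chi\tau$.* The variable $Z:=\tilde S-\mathbf E\tilde S$ is a sum of independent centered terms bounded by $2\tau$. Hence $\mathbf EZ^4\le3\sigma^4+4\tau^2\sigma^2\le7\sigma^4/\chi^2$, and Hölder's inequality gives
$$\mathbf E|Z|\ge\sigma^3/(\mathbf EZ^4)^{1/2}\ge\chi\sigma/3 .$$
Let $H(u)$ be minus the integral of the quantile function of $Z$ over $[0,u]$. This function is concave, vanishes at $0$ and $1$, and has maximum $\mathbf E|Z|/2$. Thus
$$-\mathbf E[Z\,1\{\tilde S<0\}]=H(\tilde q)\ge\frac{q_0}2\cdot\frac{\chi\sigma}6=2\sqrt\lambda\,\sigma .$$
Replacing $\tilde S$ by $S$ in the indicator changes the left side by at most $\sqrt\lambda\,\sigma$. By the Cauchy–Schwarz inequality,
$$\sqrt\lambda\,\sigma\le-\mathbf E[Z\,1\{S<0\}]=-\sum_i\operatorname{Cov}\big(\tilde\xi_i,\mathbf P(S<0\mid y_i)\big)\le\sigma\sqrt\Sigma .$$
So $\Sigma\ge\lambda$.

*Case 2: $\sigma<\chi\tau$.* The bounds on $\tilde q$ give $(\mathbf E\tilde S)^2\le2\sigma^2/q_0$. Zero is a median of $\tilde\xi_i$, so $|\mathbf E\tilde\xi_i|\le\sigma$. Therefore
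$$\mathbf E(\tilde S-\tilde\xi_i)^2\le(3+4/q_0)\sigma^2\le6\sigma^2/q_0,$$
and
$$\mathbf P(|S-\xi_i|\ge\tau)\le\lambda+6\chi^2/q_0\le q_0/2 .$$
Now $S-\xi_i$ is independent of $y_i$. So $\mathbf P(S<0\mid y_i)$ is at most $q_0/2$ when $\xi_i\ge\tau$, and at least $1-q_0/2$ when $\xi_i\le-\tau$. In either event it differs from $\mathbf P(S<0)$ by at least $q_0/2$. Hence $\Sigma\ge\lambda q_0^2/4$. $\square$
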